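# BI-LEVEL OPTIMIZATION OVER MEAN-FIELD-TYPE GAMES: THE OPTIMAL RATE ON ARBITRARY SPACES FROM A FIXED-ACCURACY ORACLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study bi-level problems whose lower level is a regularized mean-field-type game, the class underlying population-relative RLHF. The known guarantee is $\widetilde O(\epsilon^{-4})$ samples for squared hypergradient norm $\epsilon$. It is tabular, and it needs an equilibrium oracle whose error vanishes with $\epsilon$. When the reward and the loss depend on the policy through sampled populations, we prove the optimal bound $O(\epsilon^{-3/2})$ on arbitrary state and action spaces. An oracle of fixed accuracy suffices and leaves no error floor. The constants are polynomial in the problem parameters and do not involve the sizes of the spaces. The equilibrium must be nondegenerate, but it need not be unique or stable. For monotone games, we dispense with both the oracle and the nondegeneracy assumption at every positive regularization weight.

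## 1 INTRODUCTION

Population-relative RLHF (Anonymous, 2026) scores a response against other responses drawn from the same language model. The aligned policy is then an equilibrium, and fitting the reward model is a bi-level problem over a mean-field-type game. Write $F$ for the bi-level objective. Theorem 1 of that paper shows that its algorithm, FD-S-MFG, satisfies
$$\min_{k\le K}\mathbb E\|\nabla F(\omega_k)\|^2\le O(\epsilon_{\rm MFG}K^{1/5})+\widetilde O(K^{-2/5}),\tag{1}$$
where $\epsilon_{\rm MFG}$ is the squared error of an equilibrium oracle and an advantage oracle. The resulting sample complexity is $\widetilde O(\epsilon^{-4})$.

Besides the rate, three features separate this guarantee from its application. First, $\epsilon_{\rm MFG}$ must be driven to $O(\epsilon^{3/2})$, so a policy with a fixed approximation error gives no convergence. Second, the analysis is tabular, and its curvature constant necessarily decays with the number of state–action pairs (Lemma 1). That number is exponential in the response length. Third, uniqueness of the equilibrium and implementation of the oracle both rest on strong regularization.

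We address all three. A crude equilibrium serves only as the center of a series expansion of the true one, and we sample that expansion without bias. Appendix A discusses earlier work and the origins of our tools.

**Main Contributions**

- **No error floor, on arbitrary spaces.** For sampled populations, we replace the right side of (1) by $O(1/K)$, at cost $O(K^{3/2})$, once the oracle error is below a fixed threshold. Negative definiteness and uniqueness are weakened to invertibility along a branch of equilibria (Theorem 1).
- **No oracle.** For monotone games at any regularization weight, and for all games under strong regularization, the same rate holds without an oracle. In monotone RLHF the extra factor is $e^{2/\tau}$, up to polynomial terms, and exponential dependence on $1/\tau$ is necessary (Theorem 2).
- **The remaining tabular case.** Anonymous (2026) also permits rewards and losses that are not averages over sampled populations. For completeness, we obtain the same rate for these with a generative model (Theorem 3).

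## 2 FORMULATION

### 2.1 Population-Relative RLHF

Given a prompt $x$, a policy generates $N_0$ reference responses. A model $R_\omega$, with $\omega\in\mathbb R^d$, scores a further response against them. The lower level seeks a policy that is a KL-regularized best response to its own population. The upper level minimizes the cross-entropy loss of $R_\omega$ on a population, two candidates and a preference label, with all responses drawn from that policy. At both levels the policy enters only through samples.

### 2.2 Bi-Level Optimization Framework

A random context $x$ selects a game. We suppress $x$, and all bounds are uniform in it. The game has standard Borel spaces $\mathcal S$ and $\mathcal A$, transition kernel $P$, initial law $\rho$, anchor policy $\nu$, discount $\gamma\in[0,1)$ and regularization weight $\tau>0$. All data are jointly measurable. Put
$$z=(s,a),\qquad H=(1-\gamma)^{-1},\qquad \beta=\max(1,1/\tau).$$
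A *rollout* follows a policy $\pi$ and stops after each action with probability $1-\gamma$. When it starts from $\rho$, its last pair has the occupancy law $\mu^\pi$.

**Definition 1.** An *experiment of size $N\ge1$* first draws an integer $m\ge1$ from a known law with $\mathbb E e^{m/N}\le e$. It then runs a randomized procedure that requests $m$ actions from the policy at adaptively chosen states. Its *record* includes the resulting pairs $z_1,\dots,z_m$. The procedure does not depend on $\omega$ and can be run with any prescribed $m$ in the support.

Drawing $N_0$ responses is an experiment of size $N_0$. Drawing $N_0$ rollouts has size $N=2N_0H$, because $\mathbb Ee^{m/N}\le(1-H/N)^{-N_0}\le2$. Given two experiments of size $N$, with records $\zeta$ and $\xi$, define
$$r_\omega(z\mid\pi)=\mathbb E_{\zeta\sim\pi}R_\omega(z,\zeta),\qquad f(\omega,\pi)=f_0(\omega)+\mathbb E_x\mathbb E_{\xi\sim\pi}\ell_\omega(\xi),\tag{2}$$
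where $R_\omega\in[0,1]$ and $f_0$ is an optional policy-independent loss.

For a bounded function $\theta$, let $V_\theta(s)=\log\int e^{\theta(s,a)}\nu(da\mid s)$ and $\pi_\theta=e^{\theta-V_\theta}\nu$. All policies below have this form, and $\phi_\pi=\log(d\pi/d\nu)$. An *equilibrium* is a bounded solution of the soft Bellman equation
$$\theta=\mathcal B_\omega(\theta):=\tau^{-1}r_\omega(\cdot\mid\pi_\theta)+\gamma PV_\theta .\tag{3}$$
Given equilibria $\theta^\star(\omega)$ with policies $\pi^\star(\omega)$, the objective is $F(\omega)=f(\omega,\pi^\star(\omega))$.

Finite spaces with uniform $\nu$ give entropy regularization. Section 2.1 is the case of one state per context, $\gamma=0$ and $N=N_0+2$.

We charge one sample for each context, anchor draw, transition, experiment step, oracle call, or first-order evaluation of $R$, $\ell$ or $f_0$. The simulator may be restarted at pairs already visited.

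## 3 ALGORITHM DEVELOPMENT

Functions of $z$ carry the supremum norm, and functions of $s$ are regarded as constant in $a$. For a policy $\pi$ and a reward $R$, define
$$\Pi h(s)=\int h(s,a)\pi(da\mid s),\qquad C=I-\Pi,\qquad D=(I-\gamma P\Pi)^{-1},$$
$$\mathcal Kh(z)=\tau^{-1}\mathbb E_{\zeta\sim\pi}\Big[R(z,\zeta)\sum_{i\le m}Ch(z_i)\Big],\qquad \mathcal L=\gamma P\Pi+\mathcal K .$$
At $\pi=\pi_\theta$, the operator $\mathcal K$ is the derivative of $\tau^{-1}r(\cdot\mid\pi_\theta)$, and $\mathcal L$ is the derivative of $\mathcal B$.

**Assumption 1.** *The equilibria $\theta^\star(\omega)$ depend continuously on $\omega$. At each of them, $I-\mathcal L$ is invertible on bounded measurable functions and $\|(I-\mathcal L)^{-1}\|\le\kappa$, where $\kappa\ge1$.*

Anonymous (2026) instead assumes a unique equilibrium at which the Jacobian of the policy gradient has symmetric part at most $-\underline\lambda I$. Softmax is invariant under state-wise shifts, so we read that condition on the subspace $\mathcal V=\{u:\sum_au(s,a)=0\ \forall s\}$.

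**Lemma 1 (Comparison).** *Consider a tabular game with a continuously differentiable reward and $\|\mathcal K\|\le k_0$. The condition just described implies Assumption 1 with $\kappa=H(1+\tau H^2k_0/\underline\lambda)$. It also forces*
$$\underline\lambda\,|\mathcal S|(|\mathcal A|-1)\le2\tau H(1+Hk_0).$$

**Definition 2.** An *oracle of accuracy $\eta$* for an equilibrium policy $\pi^\circ$ fixes a policy $\bar\pi$ with $\|\phi_{\bar\pi}-\phi_{\pi^\circ}\|\le\eta$. On request, it returns an independent draw from $\bar\pi(\cdot\mid s)$, or an independent unbiased estimate of $\phi_{\bar\pi}(z)$ with variance at most one.

The equilibrium oracle of FD-S-MFG has accuracy $2\sqrt{\epsilon_{\rm MFG}}$. We use accuracy $t^2$, where
$$t=10^{-6}\big(\kappa N^3H^3\beta^2\big)^{-1}.$$

**Expanding Around a Crude Equilibrium.** Call the oracle at a center $\bar\omega$, and let bars denote objects built from $\bar\pi$ and $\bar R=R_{\bar\omega}$. Put
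$$\bar p=\tau^{-1}\bar r(\cdot\mid\bar\pi)-\phi_{\bar\pi},\qquad \bar V=\bar\Pi\bar D\bar p,\qquad \bar A=\bar C\bar D\bar p,\qquad \bar\theta=\phi_{\bar\pi}+\bar V .$$
Define the remainder $\mathcal N_\omega$ by
$$\mathcal B_\omega(\bar\theta+h)-\bar\theta=\bar A+\bar{\mathcal L}h+\mathcal N_\omega(h).$$
Then $\bar\theta+h$ is an equilibrium exactly when
$$h=\Phi_\omega(h):=(I-\bar{\mathcal L})^{-1}\big(\bar A+\mathcal N_\omega(h)\big).\tag{4}$$
The advantage $\bar A$ is small and has a small unbiased estimate $\hat A$ (Lemma 2). At each point, the remainder is the mean of a random monomial $\tilde c_\omega\prod_{j\le n}h(w_j)$ (Lemma 4).

**Inverting Without a Contraction.** The Neumann series of $\bar{\mathcal L}$ may diverge. However, its mean-field part is an integral operator with a bounded kernel. Lemma 3 uses this to represent $(I-\bar{\mathcal L})^{-1}\varphi(z)$ as $\mathbb E[W\varphi(z')]$, with a single evaluation of $\varphi$. Equation (4) thereby becomes a subcritical branching process.

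> **Algorithm 1: Correct$(z)$.** The output is a function of $\omega$.
> 1. Draw $(W,z')$ by Lemma 3, and then $\hat A(z')$ by Lemma 2.
> 2. With probability $7/8$, return $W\hat A(z')$.
> 3. Otherwise draw $(\tilde c_\omega;w_1,\dots,w_n)$ at $z'$ by Lemma 4(c). Independently compute $\hat h_j=\text{Correct}(w_j)$, and return $W\big(\hat A(z')+8\tilde c_\omega\prod_j\hat h_{j,\omega}\big)$.

**Sampling the Hypergradient.** Draw a context. Draw $(\xi,c;w_1,\dots,w_n)$ by Lemma 4(b), and independently compute $\hat h_j=\text{Correct}(w_j)$. The *local model* at $\bar\omega$ and its gradient estimate are
$$\hat F_\omega=\ell_\omega(\xi)\,c\prod_j\hat h_{j,\omega},\qquad \hat\nabla(\omega)=\nabla_\omega\hat F_\omega+\hat\nabla f_0(\omega),\tag{5}$$
where $\hat\nabla f_0$ is a stochastic gradient. No sampling law in (5) depends on $\omega$ once $\bar\omega$ is fixed. The gradient therefore follows from the product rule and first derivatives of $R$ and $\ell$.

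A *gradient sample* at $\omega$ is $\hat\nabla(\omega)$ from a model centered at $\omega$. For an *increment sample* from $\omega$ to $\omega'$, divide the segment into $J$ equal pieces of length at most $\sigma$. Choose one piece $[\omega_-,\omega_+]$ uniformly, build a model at $\omega_-$, and return $J(\hat\nabla(\omega_+)-\hat\nabla(\omega_-))$.

> **Algorithm 2.** The inputs are $\omega_0$, a radius $\sigma$, a step size $\alpha$ and $K=q^2$. For $k=0,\dots,K-1$:
> 1. If $q$ divides $k$, let $u_k$ be the average of $q^2$ gradient samples at $\omega_k$.
> 2. Otherwise, let $u_k$ be $u_{k-1}$ plus the average of $q$ increment samples from $\omega_{k-1}$ to $\omega_k$.
> 3. Set $\omega_{k+1}=\omega_k-\alpha u_k$.
>
> Output $\omega_k$ for a uniform $k<K$.

## 4 FINITE-TIME ANALYSIS

**Assumption 2.** *For some $L\ge1$, the maps $\omega\mapsto R_\omega(z,\zeta)$ and $\omega\mapsto\ell_\omega(\xi)$ and their gradients are $L$-Lipschitz, and $|\ell|\le L$. The function $f_0$ is bounded below. Its stochastic gradient is unbiased with variance at most $L^2$. With a shared sample, $\mathbb E\|\hat\nabla f_0(\omega)-\hat\nabla f_0(\omega')\|^2\le L^2\|\omega-\omega'\|^2$.*

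Let $\Delta=F(\omega_0)-\inf F$ and $\epsilon\in(0,1]$. Set
$$\sigma=t^2/(3L),\qquad S=9L/\sigma,\qquad \bar L=17L/\sigma^2,\qquad \alpha=1/(2\bar L).$$
We write "poly" for a universal polynomial in $\kappa,N,H,\beta,L$.

**Theorem 1.** *Under Assumptions 1 and 2, with an oracle of accuracy $t^2$, Algorithm 2 satisfies*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(\omega_k)\|^2\le\frac{4\bar L\Delta+2S^2+2}{K}\tag{6}$$
*at expected cost $\mathrm{poly}\cdot K^{3/2}$. It therefore reaches $\mathbb E\|\nabla F\|^2\le\epsilon$ with $\mathrm{poly}\cdot(1+\Delta)^{3/2}\epsilon^{-3/2}$ expected samples. The bound has no further dependence on $\mathcal S$, $\mathcal A$, the context space or $d$.*

The exponent is optimal under these assumptions. Arjevani et al. (2023) consider gradient oracles satisfying our conditions on $f_0$, with a bounded number of evaluations per sample. They show that, in sufficiently high dimension, every randomized algorithm needs $\Omega(\Delta L^2\delta^{-3})$ samples to reach $\mathbb E\|\nabla f_0\|\le\delta$ for small $\delta$. Take $R=\ell=0$ and $\delta=\sqrt\epsilon$.

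The oracle can be removed under either of two conditions.

- **(R) Strong regularization:** $\tau\ge4NH$.
- **(M) Monotonicity:** $\zeta$ consists of $N_0$ independent rollouts from $\rho$, $R_\omega$ depends on $\zeta$ only through their last pairs, and for all $\omega,\pi,\pi'$,
$$(\mu^\pi-\mu^{\pi'})\big(r_\omega(\cdot\mid\pi)-r_\omega(\cdot\mid\pi')\big)\le0 .$$

Condition (M) places no restriction on $\tau$. It holds whenever the reward model is a quality score minus the average of a positive semidefinite similarity to the population.

**Theorem 2.** *Suppose Assumption 2 holds together with (R) or (M).*

*(a) The equilibrium exists and is unique, and Assumption 1 holds with $\kappa=H(1+NH\beta)$. Theorem 1 holds with no oracle, with its cost multiplied by $\exp(\mathrm{poly}(N,H,\beta))$.*

*(b) Under (M), with $\gamma=0$ and one state per context, this factor improves to $e^{2/\tau}\mathrm{poly}(N,\beta)$.*

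*(c) In the setting of (b), with $L=1$ and $\epsilon<1/16$, every algorithm without an oracle needs at least $e^{1/\tau}/16$ expected samples on some instance.*

**Theorem 3.** *Consider one tabular game satisfying Assumption 1, with $F$ bounded below. In place of (2) and Assumption 2, assume the smoothness conditions of Anonymous (2026). That is, $r_\omega(z\mid\pi)\in[0,1]$ has a bounded Lipschitz gradient in $(\omega,\pi)$, and both can be evaluated. Also, $f(\omega,\pi_\theta)$ has unbiased stochastic gradients in $(\omega,\theta)$ that are uniformly bounded and Lipschitz.*

*Given a generative model and an oracle returning a policy table of sufficiently small fixed error, $O(\epsilon^{-3/2})$ samples suffice for $\mathbb E\|\nabla F\|^2\le\epsilon$. Here the constants may depend on $|\mathcal S|$ and $|\mathcal A|$.*

These are complexity results. The polynomials have high degree, and the oracle error is measured uniformly over pairs. The lower bound following Theorem 1 uses mean-square smoothness, so we do not claim it for the class in Theorem 3.

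## REFERENCES

Anonymous. Population-relative RLHF for LLM output diversity: A bi-level optimization approach. ICLR 2027 submission, 2026.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

K. Atkinson. Iterative variants of the Nyström method for the numerical solution of integral equations. *Numer. Math.*, 1973.

C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.

T. Dam. Second-order smooth planning with optimal-transport Bellman smoothing. arXiv:2609.06484, 2026.

M. DeGroot. Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.*, 1959.

S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

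C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

G. Forsythe, R. Leibler. Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.*, 1950.

M. Gaur, N. Saxena, V. Aggarwal. Improved sample complexity analysis for first order bilevel reinforcement learning. arXiv:2611.01500, 2026.

R. Grazzi, M. Pontil, S. Salzo. Bilevel optimization with a lower-level contraction: Optimal sample complexity without warm-start. arXiv:2202.03397, 2022.

J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.

J. Halton. Sequential Monte Carlo. *Proc. Cambridge Philos. Soc.*, 1962.

P. Henry-Labordère, N. Oudjane, X. Tan, N. Touzi, X. Warin. Branching diffusion representation of semilinear PDEs and Monte Carlo approximation. arXiv:1603.01727, 2016.

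J.-M. Lasry, P.-L. Lions. Mean field games. *Japan. J. Math.*, 2007.

J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

R. Munos et al. Nash learning from human feedback. *ICML*, 2024.

Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

N. Saxena, M. Gaur, V. Aggarwal. Hypergradient-based bilevel reinforcement learning with improved sample complexity. arXiv:2607.28849, 2026.

Z. Wang, K. Ji, Y. Zhou, Y. Liang, V. Tarokh. SpiderBoost and momentum: Faster variance reduction algorithms. *NeurIPS*, 2019.

Y. Yang, P. Xiao, K. Ji. Achieving $O(\epsilon^{-1.5})$ complexity in Hessian/Jacobian-free stochastic bilevel optimization. *NeurIPS*, 2023.

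S. Zeng, S. Bhatt, S. Ganesh, A. Koppel. A Hessian-free actor-critic algorithm for bi-level reinforcement learning with applications to LLM fine-tuning. arXiv:2601.16399, 2026.

# APPENDIX

## A RELATED WORK

**Bi-Level Optimization.** The closest work is Anonymous (2026), which introduced the problem class. When the lower level is a regularized MDP without population effects, Zeng et al. (2026) obtain $\widetilde O(\epsilon^{-3})$. On continuous spaces, Saxena et al. (2026) obtain $\widetilde O(\epsilon^{-2})$ up to additive approximation errors. Gaur et al. (2026) obtain $\widetilde O(\epsilon^{-2})$ for continuous states and finite actions, under value realizability and strong regularization. The last two papers concern responses within a parameterized policy class, whereas we treat the unrestricted equilibrium.

The exponent $3/2$ is known for strongly convex, finite-dimensional lower levels (Yang et al., 2023). Grazzi et al. (2022) obtain exponent $2$ for finite-dimensional contractions. These methods approximate the lower-level solution ever more accurately as $\epsilon$ decreases, which Algorithm 2 does not require.

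**Nonlinear Monte Carlo.** Planning at a cost independent of the state space is studied by Grill et al. (2019), Beck et al. (2023) and Dam (2026). We use several established ideas:

- Branching representations of nonlinear equations are classical; see Henry-Labordère et al. (2016). Sampling analytic functions of expectations is familiar from Bernoulli factories (Nacu & Peres, 2005).
- Lemma 3 combines the von Neumann–Ulam walk (Forsythe & Leibler, 1950), residual correction (Halton, 1962) and Nyström preconditioning (Atkinson, 1973).
- The outer loop is SARAH/SPIDER (Nguyen et al., 2017; Fang et al., 2018), with the constant step of Wang et al. (2019).
- Theorem 2 uses the uniqueness argument of Lasry & Lions (2007) and the exponential Bernoulli race (Dughmi et al., 2017). Part (b) also uses regularized mirror descent, as in Munos et al. (2024), and inverse binomial sampling (DeGroot, 1959).

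Our contribution is an unbiased, mean-square smooth model of the bi-level objective, built at polynomial cost from a fixed-accuracy policy under invertibility alone, and the convergence guarantees it yields.

## B FREQUENTLY USED NOTATIONS, INEQUALITIES, AND LEMMAS

Write $\operatorname{rms}X=(\mathbb E|X|^2)^{1/2}$, $t_0=1/(24N)$ and $\mathcal T=D\mathcal K$.

- Definition 1 gives $\mathbb Em\le N$ and $\mathbb Em^2\le4N^2$. Hence $\|\mathcal K\|\le2N/\tau$. The likelihood ratio of a record under two policies is the product of the $m$ action likelihood ratios.
- We have $D\varphi(z)=H\,\mathbb E\varphi(z')$, where $z'$ ends a rollout from $z$. Thus $\|D\|\le H$ and $\|D^{-1}\|\le2$. Also,
$$I-\mathcal T=D(I-\mathcal L).\tag{7}$$
- Taking suprema and infima in (3) shows that every equilibrium $\theta^\circ$ has values in $[0,H/\tau]$. So its policy satisfies $\|\phi_{\pi^\circ}\|\le H\beta$. With $p_\pi=\tau^{-1}r(\cdot\mid\pi)-\phi_\pi$ and $V^\circ=V_{\theta^\circ}$, equation (3) gives
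$$p_{\pi^\circ}=V^\circ-\gamma PV^\circ,\qquad\text{hence}\qquad D_\pi p_{\pi^\circ}=V^\circ\ \text{ for every }\pi.\tag{8}$$
- For functions of $\omega$ on a closed ball $\mathcal U$ of radius $\sigma$, let
$$\|\varphi\|_{\mathcal U}=\sup|\varphi|+\sigma\sup\|\nabla\varphi\|+\tfrac12\sigma^2\operatorname{Lip}(\nabla\varphi).$$
The product rule shows that this norm is submultiplicative.
- Put $v_h=\log\bar\Pi e^h$ and $\bar\pi_h=e^{h-v_h}\bar\pi$. A *random monomial* is a random tuple $(c;w_1,\dots,w_n)$, with value $c[h]=c\prod_jh(w_j)$ and degree $n$.

### B.1 Supporting Lemmas

Lemmas 2–4 concern the following **local setting**. A reward $\bar R\in[0,1]$ has an equilibrium $\theta^\circ$ at which $\|(I-\mathcal L)^{-1}\|\le\kappa$. An oracle of accuracy $t^2$ for it is given. The family $(R_\omega)_{\omega\in\mathcal U}$ satisfies $\|R_\cdot(z,\zeta)-\bar R(z,\zeta)\|_{\mathcal U}\le t^2$ for all $z,\zeta$. Every sampler in these lemmas has expected cost poly, uniformly in its input.

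**Lemma 2.** *We have $\|\bar\theta-\theta^\circ\|\le t$ and $\|(I-\bar{\mathcal L})^{-1}\|\le2\kappa$. There is an unbiased estimate $\hat A(z)$ of $\bar A(z)$ with $\operatorname{rms}\hat A(z)\le8HN\beta t^2$.*

**Lemma 3.** *Given $z$, one can sample $(W,z')$ such that $\operatorname{rms}W\le\Gamma:=32\kappa NH^2\beta$ and, for all bounded $\varphi$,*
$$\mathbb E[W\varphi(z')]=(I-\bar{\mathcal L})^{-1}\varphi(z).$$

**Lemma 4.** *One can sample the following monomials. Each has $\mathbb En\le4$, and the identities hold for all $\|h\|\le t_0$.*

*(a) Given $s$: a monomial with $\mathbb Ec[h]=v_h(s)$ and $\operatorname{rms}(cu^n)\le4u$ for $0<u\le1/4$.*

*(b) Given an experiment: a record $\zeta\sim\bar\pi$ and a monomial with $\mathbb Ec^2t_0^{2n}\le6$, such that $\mathbb E[c[h]\mid\zeta]$ is the likelihood ratio of $\zeta$ under $\bar\pi_h$ and $\bar\pi$.*

*(c) Given $z$: a monomial with $\mathbb E\tilde c_\omega[h]=\mathcal N_\omega(h)(z)$ for all $\omega\in\mathcal U$. It comes with a scalar $c$ satisfying $\mathbb Ec^2t_0^{2n}\le6$ and*
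$$\|\tilde c\|_{\mathcal U}\le2\beta t^2|c|\ \text{ if }n\le1,\qquad \|\tilde c\|_{\mathcal U}\le4\beta|c|\ \text{ if }n\ge2 .$$

**Lemma 5.** *Let $\nabla F$ be $\bar L$-Lipschitz. Suppose gradient samples are unbiased with variance at most $S^2$. Suppose increment samples have mean $\nabla F(\omega')-\nabla F(\omega)$ and second moment at most $\bar L^2\|\omega'-\omega\|^2$. Then Algorithm 2 with $\alpha=1/(2\bar L)$ satisfies (6), even if every sample is perturbed by a vector of norm at most $1/K$.*

**Lemma 6.** *Under (R) or (M), each reward has at most one equilibrium. At every policy, $\|(I-\mathcal L)^{-1}\|\le H(1+NH\beta)$.*

## C PROOF OF THEOREMS

### C.1 Proof of Theorem 1

We use two propositions, proved in Appendix D.

**Proposition 1.** *In the local setting, Correct$(z)$ has expected cost poly, and its output satisfies $\mathbb E\|\hat h(z)\|_{\mathcal U}^2\le t^2$. Let $h_\omega(z)=\mathbb E\hat h_\omega(z)$. For each $\omega\in\mathcal U$, the function $\bar\theta+h_\omega$ is an equilibrium of $R_\omega$, and it is the only one within distance $2t$ of $\bar\theta$.*

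**Proposition 2.** *Under the hypotheses of Theorem 1, let $\mathcal U$ be centered at $\bar\omega$. The local model has expected cost poly. It satisfies $\mathbb E\hat F_\omega=F(\omega)-f_0(\omega)$ on $\mathcal U$ and $\operatorname{rms}\|\hat F\|_{\mathcal U}\le8L$.*

The norm bound justifies differentiation under the expectation. So $\hat\nabla$ is unbiased for $\nabla F$ on $\mathcal U$, with variance at most $(8L/\sigma+L)^2\le S^2$. Its mean-square Lipschitz constant on $\mathcal U$ is at most $16L/\sigma^2+L\le\bar L$. Therefore $\nabla F$ is $\bar L$-Lipschitz on every such ball, and hence everywhere.

An increment sample is unbiased by telescoping. Its second moment is at most $J^2\bar L^2(\|\omega'-\omega\|/J)^2$. Lemma 5 now gives (6). The algorithm builds at most $2q^3=2K^{3/2}$ local models. ∎

### C.2 Proof of Theorem 2

**Part (a).** Fix $\omega$, take $\kappa$ from Lemma 6, and let $J=\lceil t^{-2}\rceil$. The rewards $R^j=(j/J)R_\omega$ inherit (R) or (M). We show inductively that $R^j$ has an equilibrium with an implementable oracle of accuracy $t^2$. For $j=0$, the equilibrium is $\theta=0$, and $\nu$ is an exact oracle.

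Given the oracle for $R^j$, apply Proposition 1 with $\bar R=R^j$ and the constant family $R^{j+1}$. This gives an equilibrium policy $\bar\pi_h$ of $R^{j+1}$ and a scalar unbiased estimate $\hat h$ with $\operatorname{rms}\hat h\le t$.

Clip $\hat h$ to $[-\frac12,\frac12]$. Call the result $\hat u$ and its mean $u$. Since $(|y|-\frac12)_+\le y^2/2$, we have $\|u-h\|\le t^2/2$. The log-densities of $\bar\pi_u$ and $\bar\pi_h$ therefore differ by at most $t^2$. We implement the two oracle calls for $\bar\pi_u$ as follows.

- *Sampling.* Propose $a\sim\bar\pi(\cdot\mid s)$ and draw a Poisson(1) number of independent copies $\hat u_i(s,a)$. Accept with probability $\prod_i(\hat u_i+\frac12)$. The mean of this product is $e^{u(s,a)-1/2}\ge e^{-1}$. So the accepted action has law $\bar\pi_u$, after at most $e$ expected proposals.
- *Log-density.* We have $\phi_{\bar\pi_u}=\phi_{\bar\pi}+u-v_u$. Estimate $v_u$ by inserting independent copies of $\hat u$ into Lemma 4(a). With independent estimates of the three terms, the variance is at most $1+t^2+16t^2\le2$. Average two copies.

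Each induction step multiplies the expected cost of a call by $\mathrm{poly}(N,H,\beta)$. After $J$ steps the cost is $\exp(\mathrm{poly}(N,H,\beta))$.

Lemma 6 gives uniqueness and the inverse bound. Finally, apply Proposition 1 to the family $R_\omega$ on a ball of radius $\sigma$, which is permitted because $3L\sigma=t^2$. It shows that the unique equilibrium is Lipschitz in $\omega$ there. Thus Assumption 1 holds, and Theorem 1 applies.

**Part (b).** Here $\mu^\pi=\pi$ and $\theta^\star=\tau^{-1}r(\cdot\mid\pi^\star)$. Fix $\lambda\in(0,1)$. Start from $\theta_0=0$, write $\pi_j=\pi_{\theta_j}$, and iterate
$$\zeta_j\sim\pi_j,\qquad g_j=\tau^{-1}R(\cdot,\zeta_j)-\theta_j,\qquad \theta_{j+1}=\theta_j+\lambda g_j .$$
The function $\theta_j\in[0,1/\tau]$ is a combination of $j$ stored reward functions. So $\pi_j$ can be sampled by rejection from $\nu$, with at most $e^{1/\tau}$ expected proposals.

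Let $d_j=\mathrm{KL}(\pi^\star\|\pi_j)$. As $\|g_j\|\le\beta$, Hoeffding's lemma gives
$$d_{j+1}-d_j=\log\pi_j(e^{\lambda g_j})-\lambda\pi^\star(g_j)\le\lambda(\pi_j-\pi^\star)(g_j)+\lambda^2\beta^2/2 .$$
By (M), the conditional mean of $(\pi_j-\pi^\star)(g_j)$ is at most $-(\pi_j-\pi^\star)(\theta_j-\theta^\star)\le-d_j$. Hence
$$\mathbb Ed_J\le\beta e^{-\lambda J}+\lambda\beta^2/2.$$

Let $\hat r(a)=R(a,\zeta_J)$, computed from a fresh run each time, and let $\tilde r$ be its mean. By Pinsker's inequality, $\|\tilde r/\tau-\theta^\star\|\le\beta N\sqrt{\mathbb Ed_J/2}$. This is at most $t^2/2$ for polynomially large $1/\lambda$ and $J$. So $\pi_{\tilde r/\tau}$ has accuracy $t^2$, and one draw of $\hat r$ costs $e^{1/\tau}\mathrm{poly}$.

To sample this policy, propose from $\nu$ and accept with probability equal to a product of Poisson$(1/\tau)$ many copies of $\hat r(a)$. The product has mean $e^{(\tilde r(a)-1)/\tau}$. The overall acceptance probability $\varpi$ is therefore at least $e^{-1/\tau}$.

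The log-density is $(\tilde r-1)/\tau-\log\varpi$. If $T$ counts the proposals up to acceptance, then $Y=\sum_{1\le i<T}1/i$ has mean $\sum_i(1-\varpi)^i/i=-\log\varpi$. Moreover,
$$\operatorname{rms}Y\le\sum_i(1-\varpi)^{i/2}/i\le\log(2/\varpi)\le2\beta .$$
Averaging $O(\beta^2)$ copies of $(\hat r-1)/\tau+Y$ completes the oracle, at cost $e^{2/\tau}\mathrm{poly}$.

**Part (c).** Let $\nu$ be uniform on a circle of length one, and let $G$ be a uniformly rotated arc of length $\varpi=e^{-1/\tau}$. Take $R=\mathbf 1_G(a)$, $f_0=0$ and $d=1$. A hidden fair coin chooses $\ell_\omega(a)=\mathbf 1_G(a)\sin\omega$ or $\mathbf 1_G(a)\cos\omega$. Since $\pi^\star(G)=1/(2-\varpi)\ge1/2$, the average of $F'(\omega)^2$ over the coin is at least $1/8$ for every $\omega$.

Suppose the expected cost is at most $1/(16\varpi)$ on every instance. Couple the actual run with the run in which all evaluations return zero. With probability at least $3/4$, the arc misses the first $\lfloor1/(4\varpi)\rfloor$ points evaluated in the zero run. With probability at least $3/4$, the actual run makes at most $1/(4\varpi)$ evaluations.

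So, with probability at least $1/2$, the zero run halts within this budget and misses $G$. This event and the zero run's output do not depend on the coin, and on the event the two runs agree. Therefore $\mathbb EF'^2\ge1/16$ on some instance. ∎

### C.3 Proof of Theorem 3

Let $G(\omega,P',\theta)=\theta-\mathcal B_\omega(\theta)$, with a kernel $P'$ in place of $P$. On $\|\theta\|\le H\beta+1$, the map $G$ and its derivatives in $(\omega,\theta)$ are $\Lambda$-Lipschitz in each argument, for some $\Lambda\ge1$. Put $c=1/(8\kappa\Lambda)$ and suppose $\|P'-P\|\le c^2$.

On the ball $\|\theta-\theta^\star(\omega)\|\le c$, the matrix $\partial_\theta G$ is within $1/(4\kappa)$ of $I-\mathcal L$. Its inverse thus has norm at most $4\kappa/3$. For any $\theta_0$ in the ball, the map
$$\theta\mapsto\theta-\partial_\theta G(\omega,P',\theta_0)^{-1}G(\omega,P',\theta)\tag{9}$$
is a $1/3$-contraction on the ball and moves its center by at most $\frac43\kappa\Lambda\|P'-P\|\le c/6$. So $G$ has a unique zero $\theta(\omega,P')$ there, within $2\kappa\Lambda\|P'-P\|\le c/4$ of the center.

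Since $\theta^\star$ is continuous, this zero agrees locally with the implicit function. Its Jacobian $-(\partial_\theta G)^{-1}\partial_\omega G$ is bounded, is Lipschitz in $\omega$, and is within $O(\|P'-P\|)$ of the Jacobian of $\theta^\star$.

Let $F_{P'}(\omega)=f(\omega,\pi_{\theta(\omega,P')})$. By the chain rule, $F_{P'}$ has bounded Lipschitz stochastic gradients. Uniformly in $\omega$,
$$|F_{P'}-F|+\|\nabla F_{P'}-\nabla F\|=O(\|P'-P\|).$$

Take $P'$ to be the empirical kernel from $K$ transitions per pair, so that $\mathbb E\|P'-P\|^2=O(1/K)$. At each iterate, freeze the reward at the oracle's policy and solve the soft Bellman equation for $P'$. This equation is a $\gamma$-contraction. Its solution $\theta_0$ therefore lies in the ball whenever the oracle error and $\|P'-P\|$ are below a fixed constant.

Then $O(\log K)$ steps of (9) give every stochastic gradient of $F_{P'}$ at that iterate to within $1/(2K)$. Use differences with a shared sample as increments. Lemma 5, with the constants of $F_{P'}$, bounds the mean squared gradient of $F_{P'}$ by $O(1/K)$.

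The event that $P'$ is too inaccurate has probability $O(1/K)$. On it any output is acceptable, because $\nabla F$ is bounded. Thus $\mathbb E\|\nabla F\|^2=O(1/K)$, at total cost $O(K^{3/2})$. ∎

## D PROOF OF PROPOSITIONS

### D.1 Proof of Proposition 1

**Cost.** At any input, a call has at most $4/8$ expected children. The expected number of calls is therefore at most two. The recursion is almost surely finite, and its expected cost is poly.

**Second moment.** In both cases of Lemma 4(c),
$$\|\tilde c\|_{\mathcal U}\,t^n\le4\beta(t/t_0)^2|c|\,t_0^n .$$
Suppose each child has $\operatorname{rms}\|\hat h_j\|_{\mathcal U}\le t$, whatever its input. Conditional independence and submultiplicativity give
$$\operatorname{rms}\|\hat h\|_{\mathcal U}\le\Gamma\Big(8HN\beta t^2+\sqrt8\cdot4\sqrt6\,\beta\,t^2/t_0^2\Big)\le6\cdot10^5\,\kappa N^3H^3\beta^2\,t^2\le t .$$
By induction, the bound holds when all calls at a fixed depth return zero. These truncated outputs eventually equal the true output. Fatou's lemma gives the stated bound.

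**Mean.** Condition on the draws at the root. The children are independent, with means $h_\omega(w_j)$. Lemmas 2–4 give $h_\omega=\Phi_\omega(h_\omega)$, so $\bar\theta+h_\omega$ is an equilibrium by (4).

**Local uniqueness.** For $n\ge2$ we have $n(2t)^{n-1}\le4t\,t_0^{n-2}$. Together with the bound for $n=1$, this gives
$$|\tilde c_\omega|\,n(2t)^{n-1}\le16\beta t\,t_0^{-2}|c|\,t_0^n$$
for all $n$. On $\|h\|\le2t$, the Lipschitz constant of $\Phi_\omega$ is therefore at most $16\sqrt6\,\beta\Gamma t/t_0^2<3/4$. So that ball contains only one fixed point. ∎

### D.2 Proof of Proposition 2

Fix the context. Assumption 2 gives $\|R_\cdot-R_{\bar\omega}\|_{\mathcal U}\le3L\sigma=t^2$, so the local setting holds with $\theta^\circ=\theta^\star(\bar\omega)$.

The function $\omega\mapsto\|\theta^\star(\omega)-\bar\theta\|$ is continuous on $\mathcal U$. It is at most $t$ at the center by Lemma 2, and it never lies in $(t,2t]$ by Proposition 1. It is therefore at most $t$ throughout $\mathcal U$. Hence $\theta^\star(\omega)=\bar\theta+h_\omega$ and $\pi^\star(\omega)=\bar\pi_{h_\omega}$.

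By Lemma 4(b), the conditional mean of $\hat F_\omega$ is $\mathbb E_{\xi\sim\pi^\star(\omega)}\ell_\omega(\xi)$. Since $\|\ell\|_{\mathcal U}\le3L$,
$$\mathbb E\|\hat F\|_{\mathcal U}^2\le9L^2\,\mathbb Ec^2t^{2n}\le54L^2 .$$
The model makes at most four expected calls to Correct. Averaging over the context completes the proof. ∎

## E PROOF OF LEMMAS

### E.1 Proof of Lemma 1

Brouwer's theorem gives a solution of (3), and its policy is a best response to itself. That policy determines the solution, because (3) with frozen reward is a contraction. So the solution is unique, and by compactness it is continuous in $\omega$.

The regularized policy gradient at $\pi=\pi_\theta$ has entries $\tau H\mu^\pi(z)\,(C_\pi D_\pi p_\pi)(z)$ (Mei et al., 2020). By (8),
$$C_\pi D_\pi p_\pi=C_\pi D_\pi(p_\pi-p_{\pi^\star}).$$
Its derivative at equilibrium in direction $u$ is $CD(\mathcal Ku-Cu)=-C(I-\mathcal T)u$, since $DC=C$. With $\mu=\mu^{\pi^\star}$, the hypothesis therefore reads
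$$\underline\lambda\|u\|_2^2\le\tau H\,\langle u,C(I-\mathcal T)u\rangle_{\mu}\qquad(u\in\mathcal V).\tag{10}$$

Given $h$, write $h=u+v$ with $u\in\mathcal V$ and $v$ constant in $a$. Put $\varphi=(I-\mathcal T)h$. Both $C$ and $\mathcal T$ annihilate $v$, and $C$ is an orthogonal projection in $L^2(\mu)$. So the right side of (10) is at most $\tau H\|u\|\|\varphi\|$, and $\|u\|\le\tau H\|\varphi\|/\underline\lambda$. Now $h=\varphi+\mathcal Tu$ and (7) give the value of $\kappa$.

The matrix $\tau H\operatorname{diag}(\mu)C(I-\mathcal T)$ vanishes on $\mathcal V^\perp$. By (10), its trace is at least $\underline\lambda\dim\mathcal V$. Its trace is also at most $\tau H\|C(I-\mathcal T)\|\le2\tau H(1+Hk_0)$. ∎

### E.2 Proof of Lemma 2

Put $\eta=t^2$. At each state, $\bar\pi$ and $\pi^\circ$ are within $\eta$ in total variation. Given $m$, the laws of their records are within $m\eta$. Hence $\|\bar p-p_{\pi^\circ}\|\le2N\beta\eta$.

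By (8), $\bar V-V^\circ=\bar\Pi\bar D(\bar p-p_{\pi^\circ})$ and $\bar A=\bar C\bar D(\bar p-p_{\pi^\circ})$. Therefore
$$\|\bar\theta-\theta^\circ\|\le\eta+2HN\beta\eta\le t,\qquad\|\bar A\|\le4HN\beta\eta .$$
The same total variation bounds give
$$\|\bar{\mathcal L}-\mathcal L_{\pi^\circ}\|\le2\eta+\beta\big(2\eta\,\mathbb Em+4\eta\,\mathbb Em^2\big)\le20\beta N^2\eta\le\frac1{2\kappa},$$
which proves the inverse bound.

One experiment and one log-density call give an unbiased estimate $\hat p(z)$ of $\bar p(z)$, with $\operatorname{rms}\hat p(z)\le4H\beta$. Let $z'$ end a rollout from $z=(s,a)$. Let $z''$ end a rollout from $(s,a')$, where $a'\sim\bar\pi(\cdot\mid s)$. Then $H(\hat p(z')-\hat p(z''))$ is unbiased for $\bar A(z)$ and has rms at most $8H^2\beta$. The average of $\lceil4H^2t^{-4}\rceil$ copies has standard deviation at most $4H\beta t^2$, which proves the last claim. ∎

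### E.3 Proof of Lemma 3

We drop the bars on operators. By (7) and Lemma 2, $\|(I-\mathcal T)^{-1}\|\le4\kappa$.

**Step 1: a bounded kernel.** Draw $m$ from its size-biased law, run the experiment under $\bar\pi$, and choose $i\le m$ uniformly. Draw a fair sign $\varsigma$. If $\varsigma=1$, mark the pair $z_i$. Otherwise mark $(s_i,a')$ with a fresh $a'\sim\bar\pi(\cdot\mid s_i)$.

Call the whole outcome $y$, its law $\chi$, and the marked pair $\iota y$. Its expected cost is $O(\mathbb Em^2)$. We have
$$\mathcal Th(z)=\int k(z,y)h(\iota y)\chi(dy),\qquad k(z,y)=2\tau^{-1}\varsigma\,\mathbb E[m]\,\big(D\bar R(\cdot,\zeta)\big)(z).$$
One rollout gives an unbiased estimate of $k(z,y)$ bounded by $b=2NH\beta$.

Let $g(\cdot,y)=(I-\mathcal T)^{-1}k(\cdot,y)$. Then $|g|\le B:=4\kappa b$ and
$$g=k+k\circ g,\qquad\text{where}\quad (k\circ g)(z,y)=\int k(z,y')g(\iota y',y)\chi(dy').\tag{11}$$
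The function $g$ is jointly measurable. Indeed, $g(\cdot,y)-k(\cdot,y)=(I-\mathcal T)^{-1}\mathcal Tk(\cdot,y)$ is a bounded linear image of $k(\iota\,\cdot,y)$, which depends measurably on $y$ in the separable space $L^2(\chi)$.

**Step 2: a crude estimate of $g(z,y)$.** Draw $y_1,\dots,y_M\sim\chi$ independently. For each $z'\in\{z,\iota y_1,\dots,\iota y_M\}$ and $y'\in\{y,y_1,\dots,y_M\}$, let $\hat k(z',y')$ average $M$ estimates of $k(z',y')$. For the analysis, define
$$\delta(z',y')=g(z',y')-\hat k(z',y')-\frac1M\sum_l\hat k(z',y_l)\,g(\iota y_l,y').$$
Replacing $\hat k$ by $k$ changes this by at most $2bB/\sqrt M$ in rms. After that replacement, condition on the at most two samples defining $z'$ and $y'$. The other summands are independent, are bounded by $bB$, and have mean $(k\circ g)(z',y')$. By (11),
$$\operatorname{rms}\delta\le\frac{3bB}{\sqrt M}+\frac{4bB}{M}\le\varrho:=\frac{7bB}{\sqrt M}.$$

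Form the matrices $\hat K_{ij}=\hat k(\iota y_i,y_j)/M$ and $G_{ij}=g(\iota y_i,y_j)/M$. Then $(I-\hat K)(I+G)=I+E$, where $E_{ij}=\delta(\iota y_i,y_j)/M$. Thus $\mathbb E\|E\|_F^2\le\varrho^2$. Outside an event of probability $4\varrho^2$, we have $\|E\|_F\le1/2$, and $I-\hat K$ has an inverse of spectral norm at most $2(1+B)\le4B$.

Solve $(I-\hat K)\hat v=(\hat k(\iota y_i,y))_i$. Define $\hat g(z,y)$ by clipping
$$\hat k(z,y)+\frac1M\sum_l\hat k(z,y_l)\hat v_l$$
to $[-B,B]$, or as zero if the system is singular.

The vector $v_i=g(\iota y_i,y)$ satisfies $(I-\hat K)(v-\hat v)=(\delta(\iota y_i,y))_i$. The error before clipping is $\delta(z,y)+M^{-1}\sum_l\hat k(z,y_l)(v-\hat v)_l$. By Cauchy–Schwarz,
$$\mathbb E|\hat g-g|\le\varrho+4bB\varrho+8B\varrho^2 .$$
For a suitable $M=O(b^6B^4)$, the mean $\bar g=\mathbb E\hat g$ satisfies $|\bar g-g|\le1/(16b)$ everywhere.

**Step 3: removing the bias.** Let $\mathcal G$ be the operator with kernel $\bar g$. Then $(I-\mathcal T)(I+\mathcal G)=I-\mathcal E$, where $\mathcal E$ has kernel
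$$k+k\circ\bar g-\bar g=(g-\bar g)-k\circ(g-\bar g).$$
This kernel is bounded by $1/8$. Using independent estimates of its factors, the left side has an unbiased estimate bounded by $3bB$. The average of $\lceil24bB\rceil^2$ copies has rms at most $1/4$. By (7),
$$(I-\mathcal L)^{-1}=(I+\mathcal G)\Big(\sum_{j\ge0}\mathcal E^j\Big)D .$$

Each factor is represented by a weighted random move.

- For $I+\mathcal G$, toss a fair coin. Either stay with weight $2$, or draw $y\sim\chi$ and move to $\iota y$ with weight $2\hat g(z,y)$. The weight is at most $2B$.
- For the series, choose $j$ with probability $2^{-j-1}$. Make $j$ moves to fresh marked pairs, multiply the estimated kernels of $\mathcal E$, and multiply by $2^{j+1}$. The second moment is at most $\sum_j2^{j+1}16^{-j}\le4$.
- For $D$, make a rollout with weight $H$.

Compose the three moves with fresh randomness. Then $\operatorname{rms}W\le4BH=\Gamma$. ∎

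### E.4 Proof of Lemma 4

**(a)** Draw $a\sim\bar\pi(\cdot\mid s)$, and draw $l\ge1$ with probability $2^{-l}$. The monomial $2^lh(s,a)^l/l!$ has mean $\bar\Pi(e^h-1)(s)$. Its second moment at $h\equiv u$ is at most $\sum_{l\ge1}(2u^2)^l\le4u^2$.

Now draw $j\ge1$ with probability $2^{-j}$. Take the product of $j$ independent copies and multiply it by $(-1)^{j+1}2^j/j$. By the series for the logarithm, the mean is $v_h(s)$. The second moment at $h\equiv u$ is at most $\sum_{j\ge1}(8u^2)^j\le16u^2$. The mean degree is four.

**(b)** The likelihood ratio is $e^Y$, where $Y=\sum_{i\le m}(h(z_i)-v_h(s_i))$. Choose one of these $2m$ terms uniformly, represent it using (a) if needed, and multiply by $2m$. This represents $Y$, with mean degree at most four and $\operatorname{rms}(ct_0^n)\le8mt_0$.

Draw $j\ge0$ with probability $2^{-j-1}$, and multiply the product of $j$ independent copies by $2^{j+1}/j!$. The mean is $e^Y$, and the mean degree is at most four. Finally,
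$$\mathbb E[c^2t_0^{2n}\mid\zeta]\le2\sum_j\Big(\frac{(8\sqrt2\,mt_0)^j}{j!}\Big)^2\le2e^{16\sqrt2\,mt_0}\le2e^{m/N}.$$
The expectation of the right side is at most $2e<6$.

**(c)** We have $V_{\bar\theta+h}=\bar V+v_h$ and $\bar A=\bar p+\gamma P\bar V-\bar V$. Hence
$$\mathcal N_\omega(h)=\big[\tau^{-1}r_\omega(\cdot\mid\bar\pi_h)+\gamma Pv_h\big]-\big[\tau^{-1}\bar r(\cdot\mid\bar\pi)+\bar{\mathcal L}h\big].$$
Toss a fair coin. On heads, use (b) and set $c_\omega=2\tau^{-1}R_\omega(z,\zeta)c$. On tails, use (a) at $s'\sim P(\cdot\mid z)$ and set $c_\omega=2\gamma c$. This represents the first bracket.

Define $\bar c$ in the same way with $\bar R$. The degree-one part of $v_h$ is $\bar\Pi h$, and the part of $e^Y$ of degree at most one is $1+\sum_i\bar Ch(z_i)$. So $\mathbf 1_{\{n\le1\}}\bar c$ represents the second bracket. Put
$$\tilde c_\omega=c_\omega-\mathbf 1_{\{n\le1\}}\bar c.$$
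The bounds follow from $\|R_\cdot-\bar R\|_{\mathcal U}\le t^2$ and $\|R_\cdot\|_{\mathcal U}\le2$. ∎

### E.5 Proof of Lemma 5

Let $e_k=u_k-\nabla F(\omega_k)$ and $k'=q\lfloor k/q\rfloor$. The error $e_k$ is a sum of martingale differences plus a perturbation of norm at most $1/q$. Therefore
$$\mathbb E\|e_k\|^2\le\frac{2S^2+2}{K}+\frac{2\bar L^2\alpha^2}{q}\sum_{j=k'}^{k-1}\mathbb E\|u_j\|^2 .$$
Summing gives $\sum_k\mathbb E\|e_k\|^2\le2S^2+2+\frac12\sum_k\mathbb E\|u_k\|^2$. Smoothness gives
$$F(\omega_{k+1})\le F(\omega_k)-\frac\alpha2\Big(\|\nabla F(\omega_k)\|^2+\tfrac12\|u_k\|^2-\|e_k\|^2\Big).$$
Take expectations and sum over $k<K$ to obtain (6). ∎

### E.6 Proof of Lemma 6

Under (R), $\|\mathcal L\|\le\gamma+2N/\tau\le(1+\gamma)/2$ at every policy. So $\mathcal B$ is a contraction, and the inverse has norm at most $2H$.

Now assume (M). For bounded $v$ on $\mathcal S$, telescoping shows that $\mu^\pi(v-\gamma Pv)=\rho(v)/H$ for every $\pi$. Taking $v=\Pi_\pi D_\pi\psi$ yields the performance-difference identity
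$$(\mu^{\pi'}-\mu^\pi)(\psi)=\mu^{\pi'}(C_\pi D_\pi\psi).\tag{12}$$

**Uniqueness.** Let $\pi$ and $\pi'$ be equilibrium policies. By (8) and the telescoping identity, $\mu^\pi-\mu^{\pi'}$ annihilates both $p_\pi$ and $p_{\pi'}$. Hence
$$(\mu^\pi-\mu^{\pi'})(\phi_\pi-\phi_{\pi'})=\tau^{-1}(\mu^\pi-\mu^{\pi'})\big(r(\cdot\mid\pi)-r(\cdot\mid\pi')\big)\le0 .$$
The left side is a sum of two averaged KL divergences. So the policies agree at $\mu^{\pi'}$-almost every state, and (12) gives $\mu^\pi=\mu^{\pi'}$. The two rewards then agree everywhere. With the reward frozen, (3) has only one solution.

**Invertibility.** Fix $\pi$ and $h$, write $\mu=\mu^\pi$, and let $\pi'\propto e^{uh}\pi$ with $u\to0$. Equation (12) first shows that $\mu^{\pi'}-\mu=O(u)$ in total variation. Substituting this back gives, uniformly over $\|\psi\|\le1$,
$$(\mu^{\pi'}-\mu)(\psi)=u\langle Ch,D\psi\rangle_\mu+O(u^2).$$
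The reward is $N_0$-linear in the occupancy law, and $N_0H=\mathbb Em\le N$. Its derivative therefore satisfies $\|\tau\mathcal Kh\|\le N\|Ch\|_{L^2(\mu)}$. Dividing the inequality in (M) by $u^2$ and taking the limit gives $\langle Ch,\mathcal Th\rangle_\mu\le0$.

For $\lambda\in[0,1]$, put $\varphi=(I-\lambda\mathcal T)h$. Then
$$\|Ch\|_{L^2(\mu)}^2=\langle Ch,h\rangle_\mu\le\langle Ch,\varphi\rangle_\mu,$$
so $\|Ch\|_{L^2(\mu)}\le\|\varphi\|$. Consequently,
$$\|h\|\le\|\varphi\|+\|\mathcal Th\|\le(1+NH\beta)\|\varphi\|.$$
This bound is uniform in $\lambda$. Invertibility therefore passes from $\lambda=0$ to $\lambda=1$ in finitely many Neumann-series steps. Equation (7) gives the claimed bound. ∎
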